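\documentclass[11pt]{article}

\usepackage[margin=0.95in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}

\title{A Note on the Finite-Exceedance Dependence Principle:\\A Proof by Taylor's Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
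Many proofs that a sum-type statistic is asymptotically independent of a maximum reduce the
question to finitely many exceedances at a time. \citet{Shi2026} formulated this reduction as the
\emph{finite-exceedance dependence principle} and derived it from four Bonferroni inequalities.
This note obtains the principle from one application of Taylor's formula to one polynomial, a
signed generating function of the exceedance count. The dependence errors bound the Taylor
coefficients, and a binomial moment bounds the remainder. No Bonferroni inequality is used, and the
resulting estimate is slightly stronger than the original. The same polynomial allows a weaker
moment condition, and a weighted version of it extends the principle to extreme point processes.
\end{abstract}

\section{Introduction}

When no single observation contributes appreciably to a sum, one expects the sum to carry little
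information about the largest observation. Asymptotic independence of this kind was established for
independent sequences by \citet{ChowTeugels1979}, for mixing sequences by
\citet{AndersonTurkman1991} and \citet{Hsing1995}, and for Gaussian models by \citet{HoHsing1996}
and \citet{McCormickQi2000}, among others.

In high-dimensional testing, the same property justifies combining a sum-type test with a max-type
test; see \citet{LiXue2015} and \citet{FengEtAl2024}. \citet{HeinyKleemann2023} proved a
point-process version for sample covariance matrices. Recently \citet{Shi2026} extracted the part
of these arguments that does not depend on the model. The main result there, Theorem~2.2, bounds
the dependence between a statistic $T_n$ and a union $\cU_n$ of exceedance events in terms of the
dependence between $T_n$ and their finite intersections. Its proof, the simplest that we know of in
the literature, has three steps.

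\begin{enumerate}[label=(\roman*),itemsep=-.1em,topsep=.5em]
\item Use Bonferroni's inequalities to enclose $\Pp\{T_n\le x,\cU_n\}$ between an odd and an even
truncation of the inclusion--exclusion formula.
\item Enclose $\Pp\{\cU_n\}$ in the same way.
\item Pair each upper bound with the opposite lower bound, and estimate the two differences.
\end{enumerate}

The aim of this note is to replace these steps, and the inequalities they rest on, by a single
expansion. Let $N_n$ be the number of exceedances and put
\[
g(t)=\Cov\bigl(\one\{T_n\le x\},(1-t)^{N_n}\bigr).
\]
Then $g(0)=0$, while $|g(1)|$ is the quantity to be bounded. Taylor's formula between these two
points is the principle. Theorem~\ref{thm:main} gives the details, and its proof uses no other
result. For completeness, Section~\ref{sec:proxy} proves Shi's companion result, the
independent-proxy criterion. Section~\ref{sec:applications} draws two further consequences from the
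new proof.

Expanding a probability generating function in binomial moments, with a remainder bounded by the
next moment, is a classical device; see \citet{DaleyNarayan1980} and
\citet[Chapter~5]{DaleyVereJones2003}. So is the link between generating functions and
inclusion--exclusion \citep[Section~4.2]{Wilf1994}. The formulation of the principle and of the
proxy criterion is Shi's. Our contribution is to expand the covariance $g$ itself, so that the
joint and marginal probabilities are never estimated separately.

\section{Finite exceedances and the Taylor reduction}\label{sec:main}

We keep the notation of \citet{Shi2026}. For each $n$ and each threshold parameter $y\in\R$, we are
given events $\cE_{n,1}(y),\ldots,\cE_{n,d_n}(y)$ and a real random variable $T_n$ with
distribution function $F_n$. Their joint law is arbitrary. For $I\subseteq\{1,\ldots,d_n\}$, write
\[
\cE_{n,I}(y)=\bigcap_{i\in I}\cE_{n,i}(y),\qquad
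N_n(y)=\sum_{i=1}^{d_n}\one\{\cE_{n,i}(y)\},\qquad
\cU_n(y)=\{N_n(y)\ge1\}.
\]
If $\cE_{n,i}(y)=\{X_{n,i}>u_n(y)\}$, then $\cU_n(y)=\{\max_iX_{n,i}>u_n(y)\}$. Counting the
$k$-sets of events that occur gives
\begin{equation}\label{eq:count}
\binom{N_n(y)}{k}=\sum_{|I|=k}\one\{\cE_{n,I}(y)\}.
\end{equation}

\begin{definition}[Binomial moments and dependence errors]
For $k\ge1$, let
\begin{align*}
H_{n,k}(y)&=\sum_{|I|=k}\Pp\{\cE_{n,I}(y)\}=\Ee\binom{N_n(y)}{k},\\
D_{n,k}(y)&=\sup_{x\in\R}\sum_{|I|=k}
\bigl|\Pp\{T_n\le x,\cE_{n,I}(y)\}-F_n(x)\Pp\{\cE_{n,I}(y)\}\bigr|,\\
\Delta_n(y)&=\sup_{x\in\R}\bigl|\Pp\{T_n\le x,\cU_n(y)\}-F_n(x)\Pp\{\cU_n(y)\}\bigr|.
\end{align*}
\end{definition}

Theorem~2.2 of \citet{Shi2026} consists of the inequality
$\Delta_n(y)\le\sum_{k=1}^{2r}D_{n,k}(y)+H_{n,2r}(y)$ for $r\ge1$, together with the last two
assertions below. The case $m=2r$ of \eqref{eq:main} is that inequality with the nonnegative term
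$D_{n,2r}(y)$ removed.

\begin{theorem}[Finite-exceedance dependence principle]\label{thm:main}
For all $n$, all $y\in\R$ and all integers $m\ge1$,
\begin{equation}\label{eq:main}
\Delta_n(y)\le\sum_{k=1}^{m-1}D_{n,k}(y)+H_{n,m}(y).
\end{equation}
In particular, $\Delta_n(y)\to0$ provided that
\begin{gather}
D_{n,k}(y)\longrightarrow0\quad\text{for each fixed }k\ge1,\label{eq:D}\\
\lim_{r\to\infty}\limsup_{n\to\infty}H_{n,2r}(y)=0.\label{eq:H}
\end{gather}
Replacing $\cU_n(y)$ by its complement does not change $\Delta_n(y)$.
\end{theorem}

\begin{proof}
Fix $x$, and suppress $n$ and $y$. The variable $W=\one\{T\le x\}-F(x)$ satisfies $\Ee W=0$,
$|W|\le1$, and $\Ee[W\one_G]=\Pp\{T\le x,G\}-F(x)\Pp(G)$ for every event $G$. With $0^0=1$, the
polynomial
\[
g(t)=\Ee\bigl[W(1-t)^N\bigr]
\]
therefore has $g(0)=0$ and $g(1)=\Ee[W\one_{\cU^c}]=-\Ee[W\one_{\cU}]$, which proves the assertion
about complements. Its derivatives are
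\begin{equation}\label{eq:derivative}
\frac{g^{(k)}(t)}{k!}=(-1)^k\,\Ee\left[W\binom Nk(1-t)^{(N-k)_+}\right].
\end{equation}
In absolute value this is at most $D_k$ at $t=0$, by \eqref{eq:count}, and at most $H_k$ everywhere
on $[0,1]$. By Taylor's formula, for some $\theta\in(0,1)$,
\[
|g(1)|=\left|\sum_{k=1}^{m-1}\frac{g^{(k)}(0)}{k!}+\frac{g^{(m)}(\theta)}{m!}\right|
\le\sum_{k=1}^{m-1}D_k+H_m .
\]
Since $x$ was arbitrary, this is \eqref{eq:main}. For the limit, take $m=2r$, and let $n\to\infty$
and then $r\to\infty$.
\end{proof}

\begin{remark}[Relation to inclusion--exclusion]
At $t=1$ the Taylor polynomial is a truncated inclusion--exclusion sum, weighted by $W$.
Bonferroni's inequalities describe the \emph{sign} of the unweighted truncation error, which is why
a proof based on them needs two truncations of opposite parity. Only the \emph{size} of the error
matters for the theorem, and above it comes from $0\le1-t\le1$.

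The weight $W$ also permits a proof without calculus. Let $R_k=\binom{N-1}{k-1}$ on $\cU$ and
$R_k=0$ elsewhere. Up to sign, these are the classical exact remainders of inclusion--exclusion
\citep[see][]{GalambosSimonelli1996}. Then $R_1=\one_{\cU}$, and Pascal's rule
$R_k+R_{k+1}=\binom Nk$ gives $|\Ee WR_k|\le D_k+|\Ee WR_{k+1}|$ and $|\Ee WR_m|\le H_m$. Chaining
these inequalities yields \eqref{eq:main}. We prefer the polynomial because it needs no formula for
the remainder, and because it also proves the results of Section~\ref{sec:applications}.
\end{remark}

The same expansion identifies the limit law of the maximum, so Corollary~2.4 of \citet{Shi2026}
does not need Bonferroni's inequalities either.

\begin{corollary}[Poisson criterion]
Assume \eqref{eq:D}, and assume that $H_{n,k}(y)\to\lambda(y)^k/k!$ for each $k\ge1$, where
$0\le\lambda(y)<\infty$. Then $\Pp\{\cU_n(y)^c\}\to e^{-\lambda(y)}$ and
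\[
\sup_{x\in\R}\bigl|\Pp\{T_n\le x,\cU_n(y)^c\}-F_n(x)e^{-\lambda(y)}\bigr|\longrightarrow0.
\]
Hence $\Pp\{T_n\le x,\cU_n(y)^c\}\to F(x)e^{-\lambda(y)}$ at every $x$ where $F_n(x)\to F(x)$.
\end{corollary}

\begin{proof}
Formula \eqref{eq:derivative} remains true with $1$ in place of $W$. Taylor's formula then reads
\[
\left|\Pp\{\cU_n(y)^c\}-1-\sum_{k=1}^{m-1}(-1)^kH_{n,k}(y)\right|\le H_{n,m}(y).
\]
Letting $n\to\infty$ and then $m\to\infty$ gives the first limit. Since $\lambda(y)^m/m!\to0$,
condition \eqref{eq:H} holds, and Theorem~\ref{thm:main} gives the rest.
\end{proof}

\section{The independent-proxy criterion}\label{sec:proxy}

Condition \eqref{eq:D} is usually checked by approximating $T_n$ by a statistic that is independent
of $\cE_{n,I}(y)$. The next result is Theorem~3.1 of \citet{Shi2026}, with $\omega_n(2\eta)$
replaced by the smaller $\omega_n(\eta)$. Here we claim no new idea: the proof is Shi's shift of
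the threshold, condensed into one covariance estimate. We use it again in
Section~\ref{subsec:process}.

\begin{theorem}[Independent-proxy criterion]\label{thm:proxy}
Fix $k\ge1$ and $y\in\R$. For each $I$ with $|I|=k$, let $T_{n,I}^\circ$ be a random variable
independent of $\cE_{n,I}(y)$. For $\eta>0$, put
\begin{align*}
A_{n,k}(\eta,y)&=\sum_{|I|=k}\Pp\{|T_n-T_{n,I}^\circ|>\eta\}\,\Pp\{\cE_{n,I}(y)\},\\
B_{n,k}(\eta,y)&=\sum_{|I|=k}\Pp\{|T_n-T_{n,I}^\circ|>\eta,\ \cE_{n,I}(y)\},\\
\omega_n(\eta)&=\sup_{x\in\R}\{F_n(x+\eta)-F_n(x-\eta)\}.
\end{align*}
Then
\begin{equation}\label{eq:proxy}
D_{n,k}(y)\le\varepsilon_{n,k}(y):=
\inf_{\eta>0}\bigl\{A_{n,k}(\eta,y)+B_{n,k}(\eta,y)+\omega_n(\eta)H_{n,k}(y)\bigr\}.
\end{equation}
In particular, both sides tend to zero if $H_{n,k}(y)=O(1)$ and $A_{n,k}(\eta_n,y)$,
$B_{n,k}(\eta_n,y)$ and $\omega_n(\eta_n)$ tend to zero along some sequence $\eta_n>0$.
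\end{theorem}

\begin{proof}
Fix $x$, $\eta$ and $I$. Write $T=T_n$, $T^\circ=T_{n,I}^\circ$ and $b=\one\{|T-T^\circ|>\eta\}$.
Let $V\ge0$ be bounded and independent of $T^\circ$. Choose $s\in\{-1,1\}$ with
$s\Cov(\one\{T\le x\},V)\ge0$, and set
\[
\delta=s\bigl(\one\{T\le x\}-\one\{T^\circ\le x+s\eta\}\bigr).
\]
On $\{b=0\}$, the events $\{T\le x\}$, $\{T^\circ\le x+s\eta\}$, $\{T\le x+2s\eta\}$ increase if
$s=1$ and decrease if $s=-1$. As $|\delta|\le1$, it follows that
\[
\delta\le b,\qquad -\delta\le b+\bigl|\one\{T\le x+2s\eta\}-\one\{T\le x\}\bigr|.
\]
The last term has mean at most $\omega_n(\eta)$. Since $T^\circ$ is independent of $V$,
\begin{equation}\label{eq:cov}
\bigl|\Cov(\one\{T\le x\},V)\bigr|=\Cov(\delta,V)=\Ee[\delta V]+\Ee[-\delta]\,\Ee V
\le\Ee[bV]+\{\Ee b+\omega_n(\eta)\}\,\Ee V.
\end{equation}
Take $V=\one\{\cE_{n,I}(y)\}$ and sum over $I$. The resulting bound does not depend on $x$.
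\end{proof}

\begin{remark}[Vector-valued statistics]
Both proofs apply as written to $T_n\in\R^K$, the setting of Proposition~3.5 of \citet{Shi2026}.
Read $\le$ coordinatewise, read $|T-T^\circ|$ as the maximum norm, and add $\eta$ to every
coordinate in $x+\eta$.
\end{remark}

\section{Examples and applications}\label{sec:applications}

\subsection{Counts with growing binomial moments}

Condition \eqref{eq:H} excludes some light-tailed counts. For example, the geometric law on
$\{0,1,\ldots\}$ with mean $\mu$ has binomial moments $\mu^k$. If $H_{n,k}(y)\to\mu^k$ with
$\mu\ge1$, then \eqref{eq:H} fails and the limiting inclusion--exclusion series diverges. The
polynomial $g$ still handles this case, because we may pass from $t=0$ to $t=1$ in several short
steps.

\begin{proposition}[Geometric growth suffices]\label{prop:growth}
Assume \eqref{eq:D}, and assume that for some constant $C>0$,
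\begin{equation}\label{eq:growth}
\limsup_{n\to\infty}H_{n,k}(y)\le C^k\qquad\text{for all }k\ge1.
\end{equation}
Then, for every integer $j\ge0$,
\[
\sup_{x\in\R}\bigl|\Pp\{T_n\le x,N_n(y)=j\}-F_n(x)\Pp\{N_n(y)=j\}\bigr|\longrightarrow0.
\]
The case $j=0$ says that $\Delta_n(y)\to0$.
\end{proposition}

\begin{proof}
Write $g_{n,x}$ for the polynomial in the proof of Theorem~\ref{thm:main}. Call $t\in[0,1]$
\emph{null} if $\sup_x|g_{n,x}^{(k)}(t)|\to0$ for every $k\ge0$. By \eqref{eq:D} and
$g_{n,x}(0)=0$, the point $0$ is null. Suppose that $t_0$ is null, that $t\in[0,1]$, and that
$|t-t_0|\le1/(2C)$. Expand $g_{n,x}^{(k)}$ about $t_0$ with a remainder of order $m$. All terms
except the remainder tend to zero uniformly in $x$, and
$|g_{n,x}^{(k+m)}|\le(k+m)!\,H_{n,k+m}(y)$ on $[0,1]$. Thus
\[
\limsup_{n\to\infty}\,\sup_x\bigl|g_{n,x}^{(k)}(t)\bigr|
\le\frac{(k+m)!}{m!}\,\frac{C^{k+m}}{(2C)^m}\le(k+m)^kC^k2^{-m}.
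\]
Letting $m\to\infty$ shows that $t$ is null. After finitely many such steps, $1$ is null. Finally,
\eqref{eq:derivative} gives $g_{n,x}^{(j)}(1)=(-1)^jj!\,\Ee[W\one\{N=j\}]$.
\end{proof}

Condition \eqref{eq:growth} is weaker than \eqref{eq:H}. Indeed, for $m\ge k$ we have
$\binom Nk\le2^m\{1+\binom Nm\}$, because either $N<m$ or every $k$-subset of an $N$-set lies in an
$m$-subset. Under \eqref{eq:H} there is an $r_0\ge1$ with $\limsup_nH_{n,2r}(y)\le1$ for all
$r\ge r_0$. Taking $m=2r_0k$ gives \eqref{eq:growth} with $C=2\cdot4^{r_0}$.

\subsection{The sum and the extreme point process}\label{subsec:process}

\citet[Section~6]{Shi2026} proposed, as future work, a proxy criterion for the whole point process
of extremes. One is obtained by attaching a weight to each factor of $(1-t)^N$. Let
$Y_{n,1},\ldots,Y_{n,d_n}$ be real random variables and take $\cE_{n,i}(y)=\{Y_{n,i}>y\}$. Let
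$\xi_n$ be the point process on $(-\infty,\infty]$ with points $Y_{n,i}$, so that
$\xi_n(f)=\sum_if(Y_{n,i})$.

\begin{proposition}[Point-process version]\label{prop:process}
Suppose that each $T_{n,I}^\circ$ is independent of the vector $(Y_{n,i})_{i\in I}$. Then, for all
$x,y\in\R$, all $m\ge1$, and every measurable $f\ge0$ that vanishes on $(-\infty,y]$,
\begin{equation}\label{eq:laplace}
\bigl|\Cov\bigl(\one\{T_n\le x\},e^{-\xi_n(f)}\bigr)\bigr|
\le\sum_{k=1}^{m-1}\varepsilon_{n,k}(y)+H_{n,m}(y).
\end{equation}
Suppose further that $\varepsilon_{n,k}(y)\to0$ for all $k$ and $y$, that \eqref{eq:H} holds for
all $y$, and that $\xi_n$ converges in distribution to a point process $\xi$ in the vague topology.
Then
\[
\Pp\{T_n\le x,\ \xi_n\in G\}\longrightarrow F(x)\,\Pp\{\xi\in G\}
\]
whenever $F_n(x)\to F(x)$ and $G$ is a Borel set with $\Pp\{\xi\in\partial G\}=0$.
\end{proposition}

\begin{proof}
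Put $V_i=1-e^{-f(Y_{n,i})}$ and $V_I=\prod_{i\in I}V_i$. Then $0\le V_I\le\one\{\cE_{n,I}(y)\}$,
and $V_I$ is independent of $T_{n,I}^\circ$. With $W$ as before, let
$g(t)=\Ee[W\prod_i(1-tV_i)]$. Then $g(0)=0$, $g(1)$ is the covariance in \eqref{eq:laplace}, and
\[
\frac{g^{(k)}(t)}{k!}=(-1)^k\sum_{|I|=k}\Ee\Bigl[WV_I\prod_{j\notin I}(1-tV_j)\Bigr].
\]
In absolute value this is at most $H_{n,k}(y)$ on $[0,1]$. At $t=0$ it is at most
$\varepsilon_{n,k}(y)$, by \eqref{eq:cov} with $V=V_I$. Taylor's formula gives \eqref{eq:laplace}.

For the limit we use the standard criterion that point processes $\zeta_n$ converge in distribution
to a point process $\zeta$ if and only if $\Ee e^{-\zeta_n(f)}\to\Ee e^{-\zeta(f)}$ for every
continuous $f\ge0$ with compact support \citep[Proposition~3.19]{Resnick1987}. Such an $f$ vanishes
on some $(-\infty,y]$, so the covariance in \eqref{eq:laplace} tends to zero. If $F(x)>0$, it
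follows that $\Ee[e^{-\xi_n(f)}\mid T_n\le x]\to\Ee e^{-\xi(f)}$. The conditional law of $\xi_n$
given $T_n\le x$ therefore converges weakly to the law of $\xi$, which gives the claim. If
$F(x)=0$, the claim is immediate.
\end{proof}

Both constructions of proxies in \citet{Shi2026}, local deletion and Gaussian residualization, give
independence from the variables indexed by $I$, as required here. For instance, let
$Z_1,\ldots,Z_n$ be independent standard normal variables, and put
\[
T_n=n^{-1/2}\sum_{i=1}^nZ_i,\qquad T_{n,I}^\circ=n^{-1/2}\sum_{i\notin I}Z_i.
\]
Let $Y_{n,i}$ be the usual affine normalization of $Z_i$, for which $n\Pp\{Y_{n,i}>y\}\to e^{-y}$.
Then $H_{n,k}(y)\to e^{-ky}/k!$. With $\eta=n^{-1/4}$ we have $\omega_n(\eta)\le\eta$, and both
$A_{n,k}$ and $B_{n,k}$ are at most $2n^k\exp\{-\sqrt n/(2k)\}$. Hence $\varepsilon_{n,k}(y)\to0$.
Together with the classical Poisson limit of $\xi_n$, this recovers the known asymptotic
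independence of the Gaussian sum and its extreme points.

\section{Discussion and extensions}

The proof of Theorem~\ref{thm:main} uses $T_n$ only through the facts $\Ee W=0$ and $|W|\le1$. It
therefore applies to a statistic with values in any measurable space, if the half-lines in
$\Delta_n$ and $D_{n,k}$ are replaced by another class of sets. For point processes with a simple
limit, \citet[Theorem~2.9]{HeinyKleemann2023} reduce asymptotic independence to avoidance
probabilities, which they then treat by Bonferroni's inequalities. Proposition~\ref{prop:process}
works with the Laplace functional, so the limit may have multiple points. Our simplification
concerns the general principle only. In a given model one must still construct the proxies and
estimate the binomial moments, and the calculations of \citet[Sections~4 and~5]{Shi2026} can be
used for this without change.

\end{document}
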